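\documentclass[12pt,a4paper]{amsproc}

\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\chol}{chol}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\vt{\vartheta}
\def\sj{\sum_{j=1}^n}
\def\avj{\frac1n\sj}
\def\avc{\frac1N\sj\delta_j}
\def\opn{o_p(n^{-1/2})}
\def\tO{\tilde O_p}
\def\hedf{\hat{\mathbb{F}}_c}
\def\tedf{\tilde{\mathbb{F}}_c}
\def\cS{\mathcal{S}}
\def\fh{\mathfrak{h}}
\def\ev{\mathrm{ev}}

\allowdisplaybreaks

\begin{document}

\title[When residuals are efficient]{When residuals estimate the error distribution efficiently: a zero--one law for nonparametric regression with missing data}
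\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In heteroskedastic nonparametric regression with responses missing at random, the empirical distribution function of the complete case residuals is known to be efficient. We determine which models $Y=T_{\theta(X)}(e)$ share this property. The asymptotic covariance of the estimator is an arithmetic mean of operators whose harmonic mean is the efficiency bound. The two agree if the transformations come from a Lie group; otherwise the efficiency can be arbitrarily close to zero. For vector responses, the Cholesky factor is, up to fixed orthogonal changes of coordinates, the only square root of the conditional covariance matrix that preserves efficiency. For scalar responses, no shape function can be added to location and scale. We construct an estimator that attains the bound in all of these models.
\end{abstract}

\maketitle

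\noindent{\em keywords:} Cholesky factor, efficient estimator, empirical distribution function, heteroskedasticity, missing at random, transformation group
\bigskip

\section{Introduction}\label{Intro}

Covariates often affect more than the level and the spread of a single response. In the construction of growth charts, for example, the skewness of a measurement is allowed to change with age (Cole and Green, 1992). When several measurements are taken on each child, their correlations change as well, and standardizing them requires a choice among the square roots of their covariance matrix (Kessy, Lewin and Strimmer, 2018). In either case, reference regions are built from the distribution $F$ of the standardized error, and its obvious estimator is the empirical distribution function of the residuals.

For the scalar models $Y=r(X)+e$ and $Y=r(X)+\sigma(X)e$ this estimator is well understood. Expansions are given by Akritas and Van Keilegom (2001), M\"uller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010). The efficiency bound in the first model is due to M\"uller, Schick and Wefelmeyer (2004). Allowing responses to be missing at random, Chown and M\"uller (2013) prove that the complete case version of the estimator is efficient in the first model, and Chown (2016) proves the same in the second. The estimator makes no use of the independence of $e$ and $X$, so it is remarkable that its efficiency survives the addition of a scale function. We ask why it does, and how much further the model can be enlarged.

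We observe $n$ independent copies $(X_j,\delta_jY_j,\delta_j)$ of $(X,\delta Y,\delta)$, where $\delta$ indicates that the response $Y\in\R^p$ is available. Responses are missing at random, i.e.\ $P(\delta=1|X,Y)=\pi(X)$. The model is
\begin{equation}\label{model}
Y=T_{\theta(X)}(e),\qquad e\text{ independent of }X,\qquad E[\psi(e)]=0.
\end{equation}
Here $T_\vt$ is a known diffeomorphism of $\R^p$ for each $\vt$ in an open set $\Theta\subset\R^k$, and $\psi:\R^p\to\R^k$ is a known function that standardizes the error. Both $\psi$ and $(\vt,z)\mapsto T_\vt(z)$ are smooth (infinitely differentiable). The functions $\theta$ and $\pi$, the distribution $G$ of $X$ and the distribution $F$ of $e$ are unknown. The model of Chown (2016) has $T_{(r,\sigma)}(z)=r+\sigma z$ and $\psi(z)=(z,z^2-1)^T$. We write $G_1$ for the distribution of $X$, and $E_1$ for expectation, given $\delta=1$.

\begin{assumption}\label{AG}
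The density of $X$ and the function $\pi$ are bounded and bounded away from zero on $[0,1]^m$, the support of $X$. The function $\theta$ has partial derivatives up to order $d$, those of order $d$ are H\"older with exponent $\varphi\in(0,1]$, and $s=d+\varphi>3m/2$. Its values lie in the interior of a known compact convex set $K\subset\Theta$.
\end{assumption}

If the true parameter is $\eta$ and we standardize with $\vt$, an error $z$ becomes the residual $\tau_{\vt,\eta}(z)=T_\vt^{-1}(T_\eta(z))$. With a prime denoting the Jacobian in $z$, set
\[
v_\vt(z)=\partial_\eta\tau_{\vt,\eta}(z)\big|_{\eta=\vt}=T_\vt'(z)^{-1}\partial_\vt T_\vt(z).
\]
The columns $v_{\vt,1},\dots,v_{\vt,k}$ of this matrix are vector fields on $\R^p$. Their linear span $V_\vt$ describes how a small error in the parameter moves the residuals.

\begin{assumption}\label{AT}
The functions $\psi(z)$ and $\tau_{\vt,\eta}(z)$, and each of their partial derivatives in $(\vt,\eta,z)$, are bounded by polynomials in $|z|$, uniformly in $\vt,\eta\in K$.
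\end{assumption}

\begin{assumption}\label{AF}
We have $E[\psi(e)]=0$, and $F$ has a density $f$ whose square root is weakly differentiable with
\begin{equation}\label{fisher}
\int(1+|z|)^q\big\{f(z)+|\nabla\sqrt f(z)|^2\big\}\,dz<\infty\quad\text{for all }q.
\end{equation}
For $\vt,\eta\in K$, the matrix $D_\vt=E[\psi'(e)v_\vt(e)]$ is invertible, and $\mu(\vt,\eta)=E[\psi(\tau_{\vt,\eta}(e))]$ vanishes only if $\vt=\eta$.
\end{assumption}

These assumptions are in force throughout, and a distribution satisfying Assumption \ref{AF} is called {\em admissible}. The last sentence of that assumption says that $\psi$ identifies the parameter. It holds automatically in all our examples. The condition on $s$ is that of Chown (2016). Our tail condition \eqref{fisher} is stronger than his, because $T$ and $\psi$ are general.

To estimate $\theta$, let $N=\sj\delta_j$, fix $\gamma$ with $1/(2s)<\gamma<1/(3m)$, and divide $[0,1]^m$ into cubes of side $\lambda=1/\lceil N^\gamma\rceil$. Let $W_j(x)$ be the weight of the $j$th observation in the least squares fit of a polynomial of degree $d$ to the complete cases in the cube containing $x$. Let $\hat\theta(x)$ be a measurable minimizer over $\vt\in K$ of
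\[
\Big|\sj\delta_jW_j(x)\psi\big(T_\vt^{-1}(Y_j)\big)\Big|.
\]
In the location--scale model this amounts to smoothing the first two moments and setting $\hat\sigma^2=\hat r_2-\hat r^2$, as Chown (2016) does with a local polynomial smoother. The residuals and their empirical distribution function are
\[
\hat e_j=T_{\hat\theta(X_j)}^{-1}(Y_j),\qquad \hedf(t)=\avc h_t(\hat e_j),\qquad t\in[-\infty,\infty]^p,
\]
where $h_t(z)=\1[z\le t]$, with the inequality read coordinatewise.

Let $\ell_\vt$ be the vector of scores $-\dv(fv_{\vt,i})/f$, $i=1,\dots,k$. For $h\in L_2(F)$ define
\begin{equation}\label{Q}
Q_\vt h=h-E[h(e)]-E[h(e)\ell_\vt^T(e)]D_\vt^{-1}\psi,\qquad \phi_h(x,z)=Q_{\theta(x)}h(z).
\end{equation}
As a subscript, $h_t$ is abbreviated to $t$.

\begin{theorem}[{\sc expansion}]\label{ThmExp}
We have
\[
\sup_t\Big|\hedf(t)-F(t)-\avc\phi_t(X_j,e_j)\Big|=\opn.
\]
\end{theorem}

In the location--scale model $\phi_t(x,z)=h_t(z)-F(t)+f(t)\{z+t(z^2-1)/2\}$, in agreement with Chown (2016). This function does not depend on $x$, which turns out to be the reason for efficiency.

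To describe the efficiency bound, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(F)$. Let $\cS$ be the orthogonal complement of $1,\psi_1,\dots,\psi_k$, and let $h_\perp$ be the orthogonal projection of $h$ onto $\cS$. Define self-adjoint operators on $\cS$ by
\[
\langle u,C_\vt u\rangle=\|Q_\vt u\|^2,\qquad \bar C=E_1\big[C_{\theta(X)}\big],\qquad H=\Big(E_1\big[C_{\theta(X)}^{-1}\big]\Big)^{-1}.
\]
Suppose $h$ is a linear combination of the functions $h_t$. By Theorem \ref{ThmExp}, $\int h\,d\hedf$ has asymptotic variance $\langle h_\perp,\bar Ch_\perp\rangle/E\delta$. We show in Section \ref{Efficiency} that the efficiency bound is $\langle h_\perp,Hh_\perp\rangle/E\delta$, and that the efficient influence function is $(\delta/E\delta)\phi_h^*(X,e)$, where
\[
\phi_h^*(x,\cdot)=Q_{\theta(x)}C_{\theta(x)}^{-1}Hh_\perp.
\]
So the residuals deliver an arithmetic mean, and the bound is the corresponding harmonic mean.

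The bound can be attained by using sample covariances between covariates and residuals as control variates. Reaching efficiency through a growing number of moment conditions is an idea of Chamberlain (1987) and Newey (1988). Let $(a_i,t_i)$, $i\ge1$, list all pairs of a nonconstant monomial in $x$, divided by its degree, and a point of $\mathbb{Q}^p$. Let $\bar a_i$ be the average of $a_i$ over the complete cases. Take a smooth distribution function $\Phi$ supported on $[-1,1]$, and put $\tilde h_t(z)=\prod_{l=1}^p\Phi(N^{1/8}(t^{(l)}-z^{(l)}))$, where superscripts denote coordinates. With $\hat E$ denoting an average over the residuals, estimate $\phi_t(X_j,e_j)$ by
\[
\hat\phi_{t,j}=\tilde h_t(\hat e_j)-\hat E[\tilde h_t]-\hat E\big[\tilde h_t'v_{\hat\theta(X_j)}\big]\hat E\big[\psi'v_{\hat\theta(X_j)}\big]^{-1}\psi(\hat e_j),
\]
using a generalized inverse if necessary. For $J=\lceil\log N\rceil$, form the vectors
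\[
\hat U=\Big(\avc\{a_i(X_j)-\bar a_i\}h_{t_i}(\hat e_j)\Big)_{i\le J},\qquad \hat Z_j=\Big(\{a_i(X_j)-\bar a_i\}\hat\phi_{t_i,j}\Big)_{i\le J}.
\]
The corrected estimator is
\[
\tedf(t)=\hedf(t)-\hat\beta(t)^T\hat U,\qquad
\hat\beta(t)=\Big(\avc\hat Z_j\hat Z_j^T+\frac1JI\Big)^{-1}\avc\hat Z_j\hat\phi_{t,j}.
\]

\begin{theorem}[{\sc an efficient estimator}]\label{ThmEff}
We have
\[
\sup_t\Big|\tedf(t)-F(t)-\avc\phi_t^*(X_j,e_j)\Big|=\opn.
\]
Hence $\tedf$ is efficient in the sense of H\'ajek and Le Cam.
\end{theorem}

The incomplete cases can therefore always be discarded, in line with the efficiency transfer of M\"uller and Schick (2017). It remains to decide when the correction is needed. We call \eqref{model} a {\em group model} if $T_\vt=\Lambda\circ g_\vt$ on the interior of $K$, where $\Lambda$ is a fixed diffeomorphism and $\vt\mapsto g_\vt$ is a smooth map into a connected $k$-dimensional Lie group of diffeomorphisms of $\R^p$. Our main result is the following.

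\begin{theorem}[{\sc zero--one law}]\label{ThmMain}
Fix $G$, $\pi$ and $\theta$.
\begin{enumerate}
\item[(a)] If $V_{\theta(x)}$ does not depend on $x$, then $\hedf$ is efficient for every admissible $F$.
\item[(b)] Otherwise there is a linear combination $L(F)$ of $k+1$ values of $F$ with the following property. Every admissible distribution is the limit in total variation of admissible distributions along which the asymptotic variance of $L(\hedf)$ tends to infinity, while that of $L(\tedf)$ stays bounded.
\end{enumerate}
The estimator $\hedf$ is efficient for all $\theta$ and all admissible $F$ if and only if \eqref{model} is a group model.
\end{theorem}

Consider first the heteroskedastic model for a vector response,
\begin{equation}\label{vector}
Y=r(X)+S(\Sigma(X))e,\qquad E[e]=0,\qquad E[ee^T]=I,\qquad p\ge2.
\end{equation}
Here $S$ is a smooth map on the positive definite matrices with $S(\Sigma)S(\Sigma)^T=\Sigma$. The choice of $S$ is part of the model, since it specifies which standardized vector is independent of $X$. We take $\vt=(r,\Sigma)$, let $\psi(z)$ list $z$ and the distinct entries of $zz^T-I$, and allow any $K$. Write $\chol(\Sigma)$ for the lower triangular root with positive diagonal.

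\begin{corollary}[{\sc vector responses}]\label{CorVec}
In model \eqref{vector} the following hold.
\begin{enumerate}
\item[(a)] The estimator $\hedf$ is efficient for all functions $r$ and $\Sigma$ and all admissible $F$ if and only if $S(\Sigma)=O_1\chol(O_1^T\Sigma O_1)O_2$ for fixed orthogonal matrices $O_1$ and $O_2$.
\item[(b)] Let $S$ be the symmetric positive definite root. For a given admissible $F$, the estimator $\hedf$ is efficient for all $r$ and $\Sigma$ if and only if $F$ is spherically symmetric. Case (b) of Theorem \ref{ThmMain} applies unless all the matrices $\Sigma(x)$ are proportional.
\end{enumerate}
\end{corollary}

For scalar responses, the two known efficient models have exactly one companion.

\begin{corollary}[{\sc scalar responses}]\label{CorScal}
Let $p=1$, and suppose $v_\vt(z)$ is never the zero vector, as is the case when the model contains an additive regression function. Then $\hedf$ is efficient for all $\theta$ and all admissible $F$ if and only if $k\le3$ and $T_\vt=\Lambda_1\circ g_\vt\circ\Lambda_2$ on the interior of $K$, where $\Lambda_1$ and $\Lambda_2$ are fixed diffeomorphisms and $g_\vt(z)$ has the form
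\begin{equation}\label{three}
r+z\quad(k=1),\qquad r+\sigma z\quad(k=2),\qquad r+z+2\arg\{1+c\exp(-iz)\}\quad(k=3),
\end{equation}
with $\sigma>0$ and $c\in\mathbb{C}$, $|c|<1$. No model $Y=r(X)+\sigma(X)S_{\xi(X)}(e)$ with an unknown shape function $\xi$ is of this kind.
\end{corollary}

Other work on enlarged models adds a finite-dimensional parameter. Heuchenne, Samb and Van Keilegom (2015) obtain the limit of the residual empirical process after a parametric transformation of the response. Klaassen and Putter (2005) show that an estimator of $F$ which is efficient when a Euclidean parameter is known remains efficient when an efficient estimator of that parameter is substituted. We know of no earlier efficiency bound for $F$ in \eqref{vector} or in models with a nonparametric shape function. Group models are a standard topic in semiparametrics (Bickel, Klaassen, Ritov and Wellner, 1993), and the use of Lie's theorems to recognize them goes back to Brillinger (1963). The group theory that we use is classical.

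\begin{remark}
In a small region of covariate values $C_{\theta(x)}$ is nearly constant, so the residuals from that region use its data nearly efficiently. The loss arises because $\hedf$ pools the regions with equal weights. Our negative results concern residuals from local moment fits, as in the work cited above. We make no claim about fits that borrow an estimate of $f$ from the whole sample.
\end{remark}

Section \ref{Efficiency} derives the bound and proves Theorem \ref{ThmMain} and its corollaries. Section \ref{Examples} contains examples. Theorems \ref{ThmExp} and \ref{ThmEff} are proved in Section \ref{Appendix}.

\section{Efficiency}\label{Efficiency}

We write $\lesssim$ for inequality up to a constant, and $q$ for an exponent that may change from line to line. A test function is a smooth function with compact support. By \eqref{fisher}, the map $\vt\mapsto\ell_\vt$ is Lipschitz from $K$ into $L_2(F)^k$, and integration by parts gives
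\begin{equation}\label{parts}
E[h(e)\ell_\vt^T(e)]=E[h'(e)v_\vt(e)]
\end{equation}
whenever $h$ is smooth and $h$ and $h'$ grow polynomially. In particular, $E[\ell_\vt(e)]=0$ and $D_\vt=E[\psi(e)\ell_\vt^T(e)]$. Since $D_\vt$ is invertible, $V_\vt$ has dimension $k$, and $1,\psi_1,\dots,\psi_k$ are linearly independent in $L_2(F)$.

We have $\mu(\eta,\eta)=0$ and $\partial_\vt\mu(\vt,\eta)=-D_\eta$ at $\vt=\eta$. By compactness, the last sentence of Assumption \ref{AF} is thus equivalent to
\begin{equation}\label{ident}
|\vt-\eta|\lesssim|\mu(\vt,\eta)|,\qquad\vt,\eta\in K.
\end{equation}
Replacing $f$ by a density $f_1$ with $\int\psi f_1=0$ changes $\mu(\vt,\eta)=E[\psi(\tau_{\vt,\eta}(e))-\psi(e)]$ by at most a constant times $|\vt-\eta|\int(1+|z|)^q|f_1-f|$. So \eqref{ident} persists when this integral is small.

We obtain the tangent space as in Chown (2016). Perturb $f$ to $f(1+\epsilon u)$, where $u\in\cS$ is a test function, and $\theta$ to $\theta+\epsilon c$, where $c$ is smooth. For small $\epsilon$ this stays in the model. These $u$ are dense in $\cS$, because $\cS$ is closed and has finite codimension. The root density of $T_\vt(e)$ is $(\sqrt f\circ T_\vt^{-1})|\det(T_\vt^{-1})'|^{1/2}$. Approximating $\sqrt f$ by test functions in the norms of \eqref{fisher} shows that it is continuously differentiable in $\vt$ as a map into $L_2$, with score $\ell_\vt(e)$. The closed tangent space is therefore the orthogonal sum of a space of functions of $(X,\delta)$, which comes from perturbing $G$ and $\pi$, and the closure of the set of functions
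\begin{equation}\label{tangent}
\delta\big\{u(e)+\ell_{\theta(X)}^T(e)c(X)\big\},\qquad u\in\cS,\quad c\in L_2(G_1)^k.
\end{equation}
Along these paths $E[h(e)]$ has derivative $\langle h,u\rangle$. By the convolution theorem, an asymptotically linear estimator is efficient if and only if its influence function is the canonical gradient, i.e.\ the gradient that lies in the tangent space. An estimator of $F$ is called efficient if this holds at every $t$.

From \eqref{Q} we read off
\begin{equation}\label{Qprop}
Q_\vt h=Q_\vt h_\perp,\qquad E[Q_\vt h(e)\ell_\vt(e)]=0,\qquad\langle Q_\vt h,u\rangle=\langle h,u\rangle\quad(u\in\cS)
\end{equation}
and
\begin{equation}\label{Cform}
\langle u,C_\vt u\rangle=\|u\|^2+\big\|E[u(e)\ell_\vt^T(e)]D_\vt^{-1}\psi\big\|^2\quad(u\in\cS).
\end{equation}
Thus $C_\vt-I$ is nonnegative and continuous in $\vt$, and its range is spanned by the projections onto $\cS$ of the $k$ components of $\ell_\vt$. In particular, $H$ is a bounded operator.

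\begin{lemma}\label{LemGrad}
Let $h\in L_2(F)$. If $x\mapsto h^x\in L_2(F)$ is square integrable and $E_1[h^X]=h$, then $(\delta/E\delta)Q_{\theta(X)}h^X(e)$ is a gradient of $E[h(e)]$. The canonical gradient is $(\delta/E\delta)\phi_h^*(X,e)$, and its variance is $\langle h_\perp,Hh_\perp\rangle/E\delta$.
\end{lemma}

\begin{proof}
The proposed gradient is centered given $(X,\delta)$. By \eqref{Qprop}, its inner product with \eqref{tangent} is $E_1\langle h^X,u\rangle=\langle h,u\rangle$. This proves the first claim. The choice $h^x=C_{\theta(x)}^{-1}Hh_\perp+h-h_\perp$ shows that $(\delta/E\delta)\phi_h^*$ is a gradient.

For $u\in\cS$ put $c=D_\vt^{-1}E[\psi(e)Q_\vt u(e)]$. Then $Q_\vt u-\ell_\vt^Tc$ lies in $\cS$. For every $\tilde u\in\cS$, \eqref{Qprop} gives
\[
\langle\tilde u,Q_\vt u-\ell_\vt^Tc\rangle=\langle Q_\vt\tilde u,Q_\vt u-\ell_\vt^Tc\rangle=\langle\tilde u,C_\vt u\rangle.
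\]
Hence $Q_\vt u=C_\vt u+\ell_\vt^Tc$. It follows that $\phi_h^*(x,\cdot)=Hh_\perp+\ell_{\theta(x)}^Tc(x)$ with a bounded function $c$, so this gradient has the form \eqref{tangent}. Its variance is $E_1\langle C_{\theta(X)}^{-1}Hh_\perp,Hh_\perp\rangle/E\delta$, which is the stated value.
\end{proof}

\begin{proposition}\label{PropCrit}
We have $I\le H\le\bar C$. The estimator $\hedf$ is efficient if and only if $C_{\theta(x)}$ does not depend on $x$. In that case the components of all the scores $\ell_{\theta(x)}$, $x\in[0,1]^m$, span a space of dimension at most $2k$.
\end{proposition}

\begin{proof}
The first inequality follows from $C_\vt\ge I$. The second holds because $(\delta/E\delta)\phi_h$ is a gradient and the canonical gradient has the smallest variance. The functions $h_t$ span a dense subspace of $L_2(F)$, so by Theorem \ref{ThmExp} efficiency means $\phi_h=\phi_h^*$ for all $h$. Since $Q_\vt$ is injective on $\cS$, this means $C_{\theta(x)}=H$ for almost all $x$, and by continuity for all $x$. The scores then lie in the sum of the range of $H-I$ and the span of $\psi_1,\dots,\psi_k$.
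\end{proof}

\begin{lemma}\label{LemGroup}
The model is a group model if and only if $V_\vt$ is the same space $V$ for all $\vt$ in the interior of $K$. In that case $V$ is a Lie algebra, and for interior $\vt$ and $\eta$ the map $\tau_{\vt,\eta}$ is a composition of flows of fields in $V$.
\end{lemma}

\begin{proof}
In a group model $\tau_{\vt,\eta}=g_\vt^{-1}g_\eta$. So $V_\vt$ is contained in the $k$-dimensional space of infinitesimal generators of the group, and must equal it.

Conversely, suppose $V_\vt=V$, and write $v_i=v_{\vt,i}$. Differentiate $\partial_{\vt_i}T_\vt=T_\vt'v_i$ with respect to $\vt_j$. The symmetry of second derivatives gives
\[
v_j'v_i-v_i'v_j=\partial_{\vt_i}v_j-\partial_{\vt_j}v_i\in V,
\]
so $V$ is a Lie algebra. Each $w\in V$ equals $v_\vt c(\vt)$ for a smooth function $c$. Solve $d\vt_\epsilon/d\epsilon=c(\vt_\epsilon)$ from an interior point $\vt_0$. Then $\partial_\epsilon\tau_{\vt_\epsilon,\vt_0}=-w\circ\tau_{\vt_\epsilon,\vt_0}$. The flow of $w$ thus exists on a time interval around zero that does not depend on the starting point, so $w$ is complete.

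By the theorem of Palais (1957), the flows of a finite-dimensional Lie algebra of complete vector fields generate a connected Lie transformation group of the same dimension. By the inverse function theorem, $w\mapsto\vt_1$ maps a neighborhood of zero in $V$ diffeomorphically onto a neighborhood of $\vt_0$. So near $\vt_0$ the map $\vt\mapsto\tau_{\vt_0,\vt}$ is smooth with values in this group. This extends to the whole interior of $K$, which is connected, by the identity $\tau_{\vt_0,\vt}\circ\tau_{\vt,\eta}=\tau_{\vt_0,\eta}$. Take $\Lambda=T_{\vt_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Replacing the columns of $v_\vt$ by another basis of $V_\vt$ does not change $\ell_\vt^TD_\vt^{-1}$. So $Q_\vt$ and $C_\vt$ depend on $\vt$ only through $V_\vt$, and (a) follows from Proposition \ref{PropCrit}.

For (b) we add $k+1$ thin spikes to the error density. Choose $x_0$, $x_1$ and a field $w_1\in V_{\theta(x_1)}\setminus V_{\theta(x_0)}$. There are points $z_0,\dots,z_k$ and coordinates $l_0,\dots,l_k$ such that the functionals $w\mapsto w^{(l_i)}(z_i)$ are linearly independent on $V_{\theta(x_0)}+\R w_1$. Number them so that those with $i\ge1$ are independent on $V_{\theta(x_0)}$. Both properties are stable under small changes of the functionals. We may therefore assume that no two of the points agree in any coordinate. We may also replace the functionals by the averages
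\[
\ev_i(w)=\int_{\{z^{(l_i)}=z_i^{(l_i)}\}}w^{(l_i)}\nu_i.
\]
Here $\nu_i$ is a probability density in the other $p-1$ coordinates which is concentrated near $z_i$ and is the square of a test function. (For $p=1$ there is no averaging.) Put $\iota_i(z)=\1[z^{(l_i)}\le z_i^{(l_i)}]$, so that $E[\iota_i(e)]$ is a value of $F$.

Let $f$ be any admissible density. Choose a vector $u$ of $k+1$ test functions for which $\int(1,\psi^T)^Tu^Tf$ is invertible. Let $b$ be the square of a test function on $\R$, with $b(0)=1$. Define
\[
f_M(z)=f(z)\{1+\alpha_M^Tu(z)\}+\sum_{i=0}^kM\,b\big(M^2\{z^{(l_i)}-z_i^{(l_i)}\}\big)\nu_i(z),
\]
where $\alpha_M$ is determined by $\int f_M=1$ and $\int\psi f_M=0$. The spikes have mass $O(1/M)$. Hence $\alpha_M=O(1/M)$ and $\int|f_M-f|=O(1/M)$, and $f_M=f$ outside a fixed compact set. For large $M$ each summand satisfies \eqref{fisher}. So does $f_M$, because $\sqrt{f_M}$ is the Euclidean norm of the vector of their square roots. By the remark after \eqref{ident}, $f_M$ is admissible for large $M$. Moreover, $D_\vt$ and $E[\psi\psi^T]$ converge to their values under $f$, uniformly on $K$.

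In the rest of the proof all quantities are computed under $f_M$. For large $M$, $\iota_i$ is constant on the support of every spike except the $i$th. The divergence theorem gives, column by column and uniformly on $K$,
\[
E[\iota_i(e)\ell_\vt^T(e)]=-\int\iota_i\dv(f_Mv_\vt)=-M\,\ev_i(v_\vt)+O(1).
\]
Hence, uniformly over bounded coefficients $c_i$,
\begin{equation}\label{spike}
\Big\|Q_\vt\sum_ic_i\iota_i\Big\|=M\Big\|\sum_ic_i\,\ev_i(v_\vt)D_\vt^{-1}\psi\Big\|+O(1).
\end{equation}

For $x$ in a small neighborhood $B$ of $x_0$ there are unique coefficients $c_i(x)$, with $c_0(x)=1$, such that $\sum_ic_i(x)\ev_i$ vanishes on $V_{\theta(x)}$. They are continuous in $x$, and $\sum_ic_i(x_0)\ev_i(w_1)\ne0$. Put $\bar c_i=E_1[c_i(X)|X\in B]$, and take $B$ so small that $\sum_i\bar c_i\ev_i(w_1)\ne0$. Let $h=\sum_i\bar c_i\iota_i$ and $L(F)=E[h(e)]$.

The vector $\sum_i\bar c_i\ev_i(v_{\theta(x)})$ is nonzero for $x$ near $x_1$. By \eqref{spike}, the asymptotic variance $E_1\|Q_{\theta(X)}h\|^2/E\delta$ of $L(\hedf)$ grows like $M^2$. On the other hand, the functions
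\[
h^x=\frac{\1[x\in B]}{G_1(B)}\sum_ic_i(x)\iota_i
\]
satisfy $E_1[h^X]=h$, and $\|Q_{\theta(x)}h^x\|=O(1)$ by \eqref{spike}. By Lemma \ref{LemGrad}, $L$ has a gradient whose variance stays bounded. The canonical gradient has no larger variance, and Theorem \ref{ThmEff} completes the proof of (b).

Any two interior points of $K$ are values of an affine function $\theta$ allowed by Assumption \ref{AG}. The last assertion thus follows from (a), (b) and Lemma \ref{LemGroup}.
\end{proof}

\begin{remark}
In case (a), the response probability enters the asymptotic variance only through $E\delta$. In case (b), recovering missing responses can make $\hedf$ worse, a phenomenon of the kind discussed by Meng and Xie (2014). To see this, take $h=\sum_ic_i(x_0)\iota_i$ and $\rho(x)=\|Q_{\theta(x)}h\|^2$. The asymptotic variance is $\int\pi\rho\,dG/(\int\pi\,dG)^2$. By \eqref{spike}, $\rho(x_1)>2\rho(x_0)$ for large $M$. Choose $\pi\le1/2$ so concentrated near $x_0$ that $\rho(x_1)>2E_1[\rho(X)]$. If $\pi$ is raised on a small neighborhood $B_1$ of $x_1$, the variance changes at the rate $\int_{B_1}\{\rho-2E_1[\rho(X)]\}\,dG/(E\delta)^2$, which is positive.
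\end{remark}

\begin{proof}[Proof of Corollary \ref{CorVec}]
Here $V_\vt$ consists of the fields $w(z)=a+Az$ with $a\in\R^p$ and $A\in\fh_\Sigma=\{S^{-1}\dot S\}$, where $\dot S$ runs through the derivatives of $S$ at $\Sigma$ in symmetric directions $\dot\Sigma$. For such a field,
\begin{equation}\label{sym}
E[\psi'(e)w(e)]=(a,A+A^T),\qquad A+A^T=S^{-1}\dot\Sigma(S^{-1})^T.
\end{equation}
So $D_\vt$ is invertible. Also, $\mu(\vt,\eta)=0$ forces the two means and the two covariance matrices to agree. Every standardized $F$ satisfying \eqref{fisher} is therefore admissible.

(a) By Theorem \ref{ThmMain}, we must determine when $\fh_\Sigma$ is a fixed space $\fh$. For the stated roots it consists of the matrices $O_2^TAO_2$ with $A$ lower triangular, so it is fixed.

Conversely, let $\fh_\Sigma=\fh$ for all $\Sigma$. By Lemma \ref{LemGroup}, $\fh$ is a Lie algebra, and $S(I)^{-1}S(\Sigma)$ lies in the group $\mathbb{H}$ generated by $\exp\fh$. By \eqref{sym}, $\fh$ has dimension $p(p+1)/2$ and contains no nonzero skew-symmetric matrix. Since $S(I)$ is orthogonal, every positive definite matrix equals $gg^T$ for some $g\in\mathbb{H}$. Every invertible matrix therefore equals $gO$ with $g\in\mathbb{H}$ and $O$ orthogonal. As $g^{-1}\fh g=\fh$, no nonzero element of $\fh$ is even similar to a skew-symmetric matrix.

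A semisimple Lie algebra of real matrices is closed under transposition in a suitable basis (Mostow, 1955). If it is nonzero, it then contains a nonzero skew-symmetric matrix, either of the form $A-A^T$ or as a commutator of two symmetric matrices. So $\fh$ has no nonzero semisimple subalgebra, and it is solvable by Levi's theorem. By Lie's theorem, in some real basis $\fh$ is block lower triangular with commutative diagonal blocks of size one or two. If $j$ blocks have size two, then $\dim\fh\le p(p+1)/2-j$. Hence $j=0$, and $\fh$ consists of all lower triangular matrices in that basis. By the Gram--Schmidt procedure the basis can be taken orthonormal. Thus $S(\Sigma)=S(I)O_2^TA(\Sigma)O_2$, where $O_2$ is orthogonal and $A(\Sigma)$ is lower triangular with positive diagonal. With $O_1=S(I)O_2^T$, the equation $SS^T=\Sigma$ gives $A(\Sigma)=\chol(O_1^T\Sigma O_1)$.

(b) Now $A\in\fh_\Sigma$ if and only if $SA$ is symmetric. The element of $\fh_\Sigma$ with symmetric part $B$ is $B+\Omega_\Sigma(B)$, where, in an orthonormal eigenbasis of $S$ with eigenvalues $\sigma_i$,
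\[
\Omega_\Sigma(B)_{ij}=\frac{\sigma_j-\sigma_i}{\sigma_j+\sigma_i}B_{ij}.
\]
Put $B_z=(zz^T-I)/2$. The operator $Q_\vt$ depends only on $\Sigma$. For a test function $h$, \eqref{parts} and \eqref{sym} give
\begin{equation}\label{Qsym}
Q_\Sigma h(z)=h(z)-E[h(e)]-E\big[h'(e)\{z+B_ze+\Omega_\Sigma(B_z)e\}\big].
\end{equation}
Spherical symmetry of $F$ is equivalent to $E[h'(e)\Omega e]=0$ for all test functions $h$ and all skew-symmetric $\Omega$. If it holds, $Q_\Sigma$ does not depend on $\Sigma$, and $\hedf$ is efficient.

Conversely, efficiency for all functions $\Sigma$ implies, by Proposition \ref{PropCrit}, that $\|Q_\Sigma h\|$ does not depend on $\Sigma$. Since $\Omega_I=0$ and $\Omega_{\Sigma^{-1}}=-\Omega_\Sigma$, the function $Q_Ih$ is the midpoint of $Q_\Sigma h$ and $Q_{\Sigma^{-1}}h$. All three have the same norm, so they coincide. The polynomial $z\mapsto E[h'(e)\Omega_\Sigma(B_z)e]$ therefore vanishes. The matrices $B_z$ span the symmetric matrices, and $\Omega_\Sigma$ maps these onto the skew-symmetric matrices when the $\sigma_i$ are distinct. So $F$ is spherically symmetric.

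Finally, $\fh_{\Sigma_1}=\fh_{\Sigma_2}$ means that $S(\Sigma_2)S(\Sigma_1)^{-1}B$ is symmetric for every symmetric $B$. This holds only if $S(\Sigma_2)S(\Sigma_1)^{-1}$ is a multiple of $I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorScal}]
The three families in \eqref{three} are Lie groups of dimensions one, two and three. The last consists of the lifts to $\R$ of the M\"obius maps $y\mapsto\exp(ir)(y+c)/(1+\bar cy)$ of the unit circle. Sufficiency thus follows from Theorem \ref{ThmMain}.

Conversely, efficiency implies that we have a group model. The generators have no common zero, so all orbits are open and the group acts transitively. By Lie's classification, a connected Lie group acting smoothly, effectively and transitively on $\R$ is conjugate to one of the groups in \eqref{three}; see Section 4.1 of Ghys (2001). The conjugacy is a diffeomorphism because it is an equivariant bijection between homogeneous spaces.

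A model with a shape function has $k\ge3$, so only the third group is possible. If $\vt$ and $\eta$ differ only in $\sigma$, then $T_\eta\circ T_\vt^{-1}$ has exactly one fixed point. But the maps of the third group commute with translation by $2\pi$, so they have either no fixed points or infinitely many.
\end{proof}

\section{Examples}\label{Examples}

\begin{example}[{\sc the loss from the symmetric root}]
In \eqref{vector}, take $p=2$ and the symmetric root. Suppose that the true root is $\mathrm{diag}(1-\omega(x),1+\omega(x))$, where $\omega=\omega(X)$ is symmetrically distributed given $\delta=1$. Suppose also that the two errors are independent and identically distributed, with location score $\ell$ and Fisher information $I_0>1$. None of this is known to the statistician. Put $b=(I_0-1)/2$ and
\[
u_\pm(z)=\tfrac12\big[z^{(2)}\{\ell(z^{(1)})-z^{(1)}\}\pm z^{(1)}\{\ell(z^{(2)})-z^{(2)}\}\big].
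\]
These functions lie in $\cS$ and have squared norm $b$. They are orthogonal to each other and to all functions of a single coordinate.

By \eqref{Qsym} and \eqref{parts}, for $u\in\cS$ the coefficient of $z^{(1)}z^{(2)}$ in the polynomial $u-Q_\Sigma u$ is $\langle u,u_++\omega u_-\rangle$. The other coefficients are inner products of $u$ with functions of a single coordinate, and they do not depend on $x$. So $C_{\theta(x)}$ varies only on the plane spanned by $u_+$ and $u_-$, where its matrix is $I+b(1,\omega)^T(1,\omega)$. On this plane,
\[
\bar C=\mathrm{diag}\big(1+b,\ 1+bE_1[\omega^2]\big),\qquad
H^{-1}=\mathrm{diag}\Big(E_1\Big[\frac{1+b\omega^2}{1+b+b\omega^2}\Big],\ E_1\Big[\frac{1+b}{1+b+b\omega^2}\Big]\Big).
\]
By Chebyshev's covariance inequality the second direction is the less efficient one. The infimum of the efficiency of $\hedf$ over all linear combinations of values of $F$ is therefore
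\[
\Big\{\big(1+bE_1[\omega^2]\big)\,E_1\Big[\frac{1+b}{1+b+b\omega^2}\Big]\Big\}^{-1}.
\]
Table \ref{table} evaluates this formula. The loss is small for Laplace errors, which have $I_0=2$, and large for densities with sharp features.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|r|ccccc|}
\hline
$I_0$ & 2 & 5 & 10 & 25 & 100\\
\hline
efficiency & 0.96 & 0.79 & 0.59 & 0.33 & 0.10\\
\hline
\end{tabular}
\vspace{1ex}
\caption{Smallest asymptotic efficiency of $\hedf$ when $\omega(X)$ is uniform on $[-0.8,0.8]$ given $\delta=1$.}
\label{table}
\end{table}

\begin{example}[{\sc a skewness function}]
Take the sinh--arcsinh transformation of Jones and Pewsey (2009),
\[
T_{(r,\sigma,\xi)}(z)=r+\sigma\big\{z\cosh\xi+(1+z^2)^{1/2}\sinh\xi\big\},\qquad\psi(z)=(z,z^2-1,z^3)^T.
\]
Every $F$ satisfying \eqref{fisher} and $E[\psi(e)]=0$ is admissible. Indeed, a nonzero combination of $1$, $z$ and $(1+z^2)^{1/2}$ is affine, strictly convex or strictly concave. So it has the same sign as $P'$ for some polynomial $P$ of degree at most three. Applying this to $T_\vt'w$, for $0\ne w\in V_\vt$, gives $E[P'(e)w(e)]>0$, so $D_\vt$ is invertible. Now apply it to $T_\eta-T_\vt$ with $\eta\ne\vt$. The increasing map $\tau_{\vt,\eta}$ has no fixed point strictly between $z$ and $\tau_{\vt,\eta}(z)$. Hence $P(\tau_{\vt,\eta}(z))>P(z)$ for almost all $z$, and $\mu(\vt,\eta)\ne0$.

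The space $V_\vt$ contains the field $1/\{1+z(1+z^2)^{-1/2}\tanh\xi\}$. For distinct $\xi$ these fields are linearly independent on every interval. So are their scores in $L_2(F)$, since $(wf)'=0$ and the integrability of $wf$ imply $wf=0$. If $\xi(x)$ is not constant, the scores thus span an infinite-dimensional space. By Proposition \ref{PropCrit}, $\hedf$ is then inefficient for {\em every} admissible $F$, including the normal distribution.
\end{example}

\begin{example}[{\sc the third efficient model}]
For the last family in \eqref{three}, take $\psi(z)=(z,\cos z,\sin z)^T$. M\"obius families appear in statistics in McCullagh (1996), and this standardization uses the conformal barycenter of Douady and Earle (1986). Again every $F$ satisfying \eqref{fisher} and $E[\psi(e)]=0$ is admissible. The space $V_\vt$ is spanned by the components of $\psi'$, so in this basis $D_\vt$ is their Gram matrix. For $|y|=1$ we have
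\[
\mathrm{Re}\Big\{\bar c\Big(\frac{y+c}{1+\bar cy}-y\Big)\Big\}=\frac{2\{\mathrm{Im}(\bar cy)\}^2}{|1+\bar cy|^2}.
\]
So a map of the group that preserves $E[\psi(e)]=0$ has $c=0$, and then $r=0$. The estimator $\hedf$ is efficient, with influence function
\[
\frac{\delta}{E\delta}\Big[\1[e\le t]-F(t)+f(t)\psi'(t)^TE[\psi'(e)\psi'(e)^T]^{-1}\psi(e)\Big].
\]
\end{example}

\section{Appendix}\label{Appendix}

Given the indicators, the complete cases are $N$ independent observations in which $(X,e)$ has distribution $P_1=G_1\times F$, and the density of $G_1$ is bounded and bounded away from zero. Our estimators are functions of these observations alone, and $N/n\to E\delta$. It therefore suffices to prove Theorems \ref{ThmExp} and \ref{ThmEff} for a fully observed sample of size $N=n$ from $P_1$. This is the transfer principle of Koul, M\"uller and Schick (2012).

We write $\tO(c_n)$ for a quantity that is $O_p(n^\nu c_n)$ for every $\nu>0$. For example, $\max_j|e_j|=\tO(1)$. A quantity is {\em negligible} if it is $O_p(n^{-1/2-\kappa})$ for some $\kappa>0$. Put $\varrho_n=(n\lambda^m)^{-1/2}$. By the choice of $\gamma$, both $\lambda^s$ and $\varrho_n^{3/2}$ are negligible. We will repeatedly use the following consequence of the Marcinkiewicz--Zygmund inequality and a union bound.

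\smallskip
\noindent(M) {\em Consider polynomially many sums of independent centered variables. Suppose that in each sum, for every $q$, the $L_q$ norm of the $j$th term is at most $c_qw_j$, where $\sum_jw_j^2\le w^2$ and $c_q$ depends only on $q$. Then the largest absolute sum is $\tO(w)$.}
\smallskip

The marginal densities of $F$ are bounded by $\int|\nabla f|<\infty$. Let $\mathbb{T}$ be the grid of points with coordinates in $(n^{-2}\mathbb{Z}\cap[-n,n])\cup\{\pm\infty\}$. If $t^\circ$ is $t$ rounded up to this grid, then $\|h_t-h_{t^\circ}\|\lesssim1/n$.

\begin{lemma}\label{LemShift}
For every $\nu>0$, uniformly in $t$ and in $\vt,\eta\in K$,
\begin{gather*}
E\big|h_t(\tau_{\vt,\eta}(e))-h_t(e)\big|\lesssim|\vt-\eta|^{1-\nu},\\
\big|E[h_t(\tau_{\vt,\eta}(e))]-F(t)+E[h_t(e)\ell_\eta^T(e)](\vt-\eta)\big|\lesssim|\vt-\eta|^{3/2-\nu}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Delta=|\vt-\eta|$. We have $|\tau_{\vt,\eta}(e)-e|\lesssim\Delta(1+|e|)^q$. Since $e$ has all moments, this distance exceeds $\Delta^{1-\nu}$ with probability $O(\Delta)$. Otherwise the two indicators can differ only if a coordinate of $e$ is within $\Delta^{1-\nu}$ of the same coordinate of $t$. This proves the first bound.

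For smooth $h$ we have $\partial_\eta(h\circ\tau_{\vt,\eta})=(h\circ\tau_{\vt,\eta})'v_\eta$. If $h$ and $h'$ are bounded, then \eqref{parts} gives, with $\eta_\epsilon=\vt+\epsilon(\eta-\vt)$,
\[
E[h(\tau_{\vt,\eta}(e))]-E[h(e)]=\int_0^1E\big[h(\tau_{\vt,\eta_\epsilon}(e))\ell_{\eta_\epsilon}^T(e)\big]\,d\epsilon\ (\eta-\vt).
\]
This identity extends to $h=h_t$ by dominated convergence. By the first bound, the Cauchy--Schwarz inequality and the Lipschitz property of $\ell_\eta$, the integrand is $E[h_t(e)\ell_\eta^T(e)]+O(\Delta^{(1-\nu)/2})$.
\end{proof}

The next lemma plays the role of Corollary 1 and Proposition 1 of Chown (2016).

\begin{lemma}\label{LemFit}
There is a random function $\hat b$, polynomial of degree at most $2d$ on each cube, with
\[
\sup_x|\hat b(x)|=\tO(\varrho_n),\qquad\sup_x|\hat\theta(x)-\theta(x)-\hat b(x)|=\tO(\varrho_n^2+\lambda^s).
\]
Uniformly over polynomially many nonrandom functions $u:[0,1]^m\to\R^k$ with a common bound and a common Lipschitz constant, the difference
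\[
\int u^T(\hat\theta-\theta)\,dG_1-\avj u^T(X_j)D_{\theta(X_j)}^{-1}\psi(e_j)
\]
is negligible.
\end{lemma}

\begin{proof}
On a cube $A$ with center $x_A$, let $\mathbf{p}(x)$ list the monomials of degree at most $d$ in $(x-x_A)/\lambda$, starting with $1$. For $x\in A$,
\[
W_j(x)=\varrho_n^2\,\mathbf{p}(x)^T\hat M_A^{-1}\mathbf{p}(X_j)\1[X_j\in A],\qquad\hat M_A=\varrho_n^2\sum_{X_j\in A}\mathbf{p}(X_j)\mathbf{p}(X_j)^T.
\]
The eigenvalues of $E\hat M_A$ are bounded and bounded away from zero. Bernstein's inequality gives $\max_A|\hat M_A-E\hat M_A|=\tO(\varrho_n)$. So, with probability tending to one, $|W_j(x)|\lesssim\varrho_n^2$ and $\sum_j|W_j(x)|\lesssim1$ for all $j$ and $x$. Since $\lambda^{-m}\int_A\mathbf{p}\,dG_1$ is the first column of $E\hat M_A$, we also have
\begin{equation}\label{weights}
\max_j\Big|n\int W_j\,dG_1-1\Big|=\tO(\varrho_n).
\end{equation}

Put $\chi(\vt,\eta,z)=\psi(\tau_{\vt,\eta}(z))-\mu(\vt,\eta)$ and $\Xi(x,\vt)=\sum_jW_j(x)\chi(\vt,\theta(X_j),e_j)$. Apply (M) conditionally on the covariates, on a grid of mesh $n^{-2}$ in each set $A\times K$. The derivatives of $\Xi$ and $\partial_\vt\Xi$ on these sets are $\tO(1/\lambda)$. We conclude that $\Xi$ and $\partial_\vt\Xi$ are $\tO(\varrho_n)$ uniformly in $(x,\vt)$. The weights reproduce polynomials of degree $d$, so, uniformly,
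\[
\hat\mu(x,\vt):=\sj W_j(x)\psi(T_\vt^{-1}(Y_j))=\mu(\vt,\theta(x))+\Xi(x,\vt)+O_p(\lambda^s).
\]
The inequality $|\hat\mu(x,\hat\theta(x))|\le|\hat\mu(x,\theta(x))|$ and \eqref{ident} now give $\sup_x|\hat\theta(x)-\theta(x)|=\tO(\varrho_n)$.

Let $\theta^*(x)=\theta(x)+D_{\theta(x)}^{-1}\Xi(x,\theta(x))$. With probability tending to one, it lies in $K$ for all $x$. For both $\vt=\hat\theta(x)$ and $\vt=\theta^*(x)$, Taylor's formula gives
\[
\hat\mu(x,\vt)=-D_{\theta(x)}\{\vt-\theta^*(x)\}+\tO(\varrho_n^2+\lambda^s)
\]
uniformly in $x$. Since $\hat\theta(x)$ is a minimizer, $\sup_x|\hat\theta(x)-\theta^*(x)|=\tO(\varrho_n^2+\lambda^s)$.

The function $x\mapsto D_{\theta(x)}^{-1}\chi(\theta(x),\theta(X_j),e_j)$ has H\"older norm of order $s$ at most a constant times $(1+|e_j|)^q$. Let $\xi_j$ be its Taylor polynomial of degree $d$ at $X_j$, and put $\hat b=\sum_jW_j\xi_j$. Then $\sup|\theta^*-\theta-\hat b|=\tO(\lambda^s)$, which proves the first assertion.

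We have $E[\xi_j(x)|X_j]=0$ and $\xi_j(X_j)=D_{\theta(X_j)}^{-1}\psi(e_j)$. Up to a negligible term, the difference in the second assertion is
\[
\sj\Big\{\int W_ju^T\xi_j\,dG_1-\frac1nu^T(X_j)\xi_j(X_j)\Big\}.
\]
Given the covariates, these terms are independent and centered. Since $\int|W_j|\,dG_1\lesssim1/n$, the $j$th term is at most a constant times $n^{-1}(\lambda+|n\int W_j\,dG_1-1|)(1+|e_j|)^q$. By \eqref{weights} and (M), the sum is $\tO(n^{-1/2}(\lambda+\varrho_n))$ uniformly in $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmExp}]
We prove a weighted version. Let $a$ range over at most $n$ nonrandom functions from $[0,1]^m$ to $[0,1]$ with Lipschitz constant at most one. We claim that
\begin{equation}\label{weighted}
\max_a\sup_t\Big|\avj a(X_j)\big\{h_t(\hat e_j)-F(t)-\phi_t(X_j,e_j)\big\}\Big|\quad\text{is negligible.}
\end{equation}

Put $\zeta=n^\nu(\varrho_n^2+\lambda^s)$, where $\nu>0$ is so small that $\zeta$ and $n^{2\nu}\varrho_n^{3/2}$ are negligible. Consider the $\R^k$-valued piecewise polynomials of degree at most $2d$ that are bounded by $n^\nu\varrho_n$. They form a ball in a space of dimension $O(\lambda^{-m})=O(n\varrho_n^2)$. This ball has a $1/n$-net $\mathcal{B}$ in the supremum norm with $\log|\mathcal{B}|\lesssim n\varrho_n^2\log n$. For $b\in\mathcal{B}$ let $e_j^b=\tau_{\theta(X_j)+b(X_j),\theta(X_j)}(e_j)$. By Lemma \ref{LemFit} and Assumption \ref{AT}, with probability tending to one there is a $b\in\mathcal{B}$ with
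\[
\sup|\hat\theta-\theta-b|\le\zeta\quad\text{and}\quad\max_j|\hat e_j-e_j^b|\le\zeta.
\]
Given $t$, obtain $t^-,t^+\in\mathbb{T}$ by rounding the coordinates $t^{(l)}-\zeta$ down and $t^{(l)}+\zeta$ up. Then $F(t^+)-F(t^-)\lesssim\zeta$ and, for this $b$,
\[
h_{t^-}(e_j^b)-h_{t^+}(e_j)\le h_t(\hat e_j)-h_t(e_j)\le h_{t^+}(e_j^b)-h_{t^-}(e_j).
\]

Multiply by $a(X_j)$. For fixed $a$, $b$ and $t^\pm$, each outer expression gives independent, identically distributed variables bounded by one. By Lemma \ref{LemShift} their variance is $O(n^{2\nu}\varrho_n)$. Bernstein's inequality and a union bound over $a$, $b$ and $t^\pm$ show that their averages differ from their means by
\[
O_p\big\{(n^{2\nu}\varrho_n\cdot\varrho_n^2\log n)^{1/2}+\varrho_n^2\log n\big\}
\]
uniformly, and this is negligible. Let $u_t(x)=a(x)E[h_t(e)\ell_{\theta(x)}(e)]$, and note that $\sup|u_{t^\pm}-u_t|\lesssim\zeta^{1/2}$. By Lemma \ref{LemShift}, both means equal $-\int u_t^Tb\,dG_1+O(\zeta+n^{2\nu}\varrho_n^{3/2})$. Hence
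\[
\avj a(X_j)\{h_t(\hat e_j)-h_t(e_j)\}+\int u_t^T(\hat\theta-\theta)\,dG_1
\]
is negligible, uniformly in $a$ and $t$. The functions $u_t$ are uniformly bounded and Lipschitz, and $\sup|u_t-u_{t^\circ}|\lesssim1/n$. Applying Lemma \ref{LemFit} to the functions $u_t$, $t\in\mathbb{T}$, gives \eqref{weighted}. The theorem is the case $a=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmEff}]
Let $Z^{(i)}(x,z)=\{a_i(x)-E_1[a_i(X)]\}\phi_{t_i}(x,z)$ and $Z=(Z^{(i)})_{i\le J}$, and let $\bar Z$ be the sample mean of $Z$. By (M), $\bar Z=\tO(n^{-1/2})$. By \eqref{weighted} and (M), $\hat U-\bar Z$ is negligible. Put
\[
\beta(t)=\big(E_1[ZZ^T]+J^{-1}I\big)^{-1}E_1[Z\phi_t].
\]

We first compare $\hat\beta$ with $\beta$. All bounds in this paragraph are uniform in $t$ and $j$. In the definition of $\hat\phi_{t,j}$, replacing the residuals by the errors and $\hat\theta$ by $\theta$ causes an error $\tO(n^{1/4}\varrho_n)=\tO(n^{-1/12})$. Replacing the averages by expectations then causes an error $\tO(n^{-3/8})$, by (M) applied on $\mathbb{T}$ and a grid in $K$. By \eqref{parts}, the result is $Q_{\theta(X_j)}\tilde h_t(e_j)$. The function $\tilde h_t-h_t$ vanishes unless a coordinate of its argument is within $n^{-1/8}$ of that of $t$. Its squared norm is thus $O_p(n^{-1/8})$, both under $F$ and under the empirical distribution of the errors. Therefore
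\[
\sup_t\avj\big\{\hat\phi_{t,j}-\phi_t(X_j,e_j)\big\}^2=\tO(n^{-1/8}).
\]
In the same way, the empirical and the true mean squares of $\phi_t-\phi_{t^\circ}$ are $O_p(n^{-1/2})$. By (M), the sample means of $a_i$, $ZZ^T$ and $Z\phi_t$, for $i\le J$ and $t\in\mathbb{T}$, are within $\tO(n^{-1/2})$ of their expectations. The inverse matrices in $\hat\beta$ and $\beta$ have dimension and norm at most $J=O(\log n)$. Hence $\sup_t|\hat\beta(t)-\beta(t)|=\tO(n^{-1/16})$ and $\sup_t|\beta(t)|=O(J^{3/2})$. Together with Theorem \ref{ThmExp} this gives, uniformly in $t$,
\begin{equation}\label{almost}
\tedf(t)-F(t)=\avj\big(\phi_t-\beta(t)^TZ\big)(X_j,e_j)+\opn.
\end{equation}

Next define $R:L_2(F)\to L_2(P_1)$ by $Rh=\phi_h-\phi_h^*$, that is,
\[
Rh(x,\cdot)=Q_{\theta(x)}C_{\theta(x)}^{-1}\big(C_{\theta(x)}-H\big)h_\perp.
\]
The operators $C_\vt-I$ have rank at most $k$ and bounded norm. By Proposition \ref{PropCrit}, $0\le H-I\le\bar C-I$, so $H-I$ has finite trace. It follows that $R$ is a Hilbert--Schmidt operator.

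Let $\mathcal{N}$ be the set of functions $Q_{\theta(x)}h^x(z)$ with $x\mapsto h^x$ square integrable and $E_1[h^X]=0$. It contains every $Z^{(i)}$ and every $Rh$. By Lemma \ref{LemGrad}, applied to the zero functional, $\mathcal{N}$ is orthogonal to the tangent space, and hence to every $\phi_t^*$. Polynomials are dense in $L_2(G_1)$, the $h_t$ with rational $t$ span a dense subspace of $L_2(F)$, and the $Q_\vt$ are uniformly bounded. So the span of all the $Z^{(i)}$ is dense in $\mathcal{N}$.

For $w\in L_2(P_1)$ let $\Pi_nw=E_1[wZ^T](E_1[ZZ^T]+J^{-1}I)^{-1}Z$. Then $0\le\Pi_n\le I$. For $w\in\mathcal{N}$, the variational description of ridge regression gives
\[
E_1\big[(w-\Pi_nw)^2\big]\le\min_{\beta\in\R^J}\Big\{E_1\big[(w-\beta^TZ)^2\big]+|\beta|^2/J\Big\}\to0.
\]
By dominated convergence along an orthonormal basis, $R_n=(I-\Pi_n)R$ tends to zero in Hilbert--Schmidt norm. Since $\Pi_n\phi_t^*=0$, we have
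\[
\phi_t-\beta(t)^TZ=\phi_t-\Pi_n\phi_t=\phi_t^*+R_nh_t.
\]

A Hilbert--Schmidt operator into $L_2(P_1)$ is given by a kernel. We use the kernel of $R$ to fix the versions of the functions $\phi_t^*$ for all $t$ at once. Then $R_nh(x,z)=\langle\mathsf{k}_n(x,z),h\rangle$, where $\mathsf{k}_n$ takes values in $L_2(F)$, has mean zero and satisfies $E_1\|\mathsf{k}_n\|^2=\|R_n\|_{\mathrm{HS}}^2$. As $\|h_t\|\le1$,
\[
E\sup_t\Big|n^{-1/2}\sj R_nh_t(X_j,e_j)\Big|^2\le E\Big\|n^{-1/2}\sj\mathsf{k}_n(X_j,e_j)\Big\|^2=\|R_n\|_{\mathrm{HS}}^2\to0.
\]
Combining this with \eqref{almost} proves the expansion. Efficiency follows from Lemma \ref{LemGrad}.
\end{proof}

\end{document}
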